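# The number of stability regions of the constant cost dynamic lot size model

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a fixed positive demand over $T$ periods, the stability regions of Richter's generalized solutions divide the quadrant of set-up and holding costs into finitely many cones. These cones are counted. Their largest possible number is $1+T(T-1)/2$. If the ratio of any two demands is at most a fixed $\rho>1$, the largest possible number has order $T^{3/2}$. For constant demand the number has order $T^{4/3}/(\log T)^{\eta}$, where $\eta=11/6-2^{5/6}=0.0515\ldots$; the logarithm comes from a variant of Erdős's multiplication table problem. For independent, identically distributed demands with a bounded density on a compact interval of positive numbers, the expected number has order $T^{5/4}$ to within a factor $(\log T)^{3/2}$.

**Keywords:** Inventory, dynamic programming, parametric programming, multiplication table problem

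## 1. Introduction

The algorithm of Wagner and Whitin [14] records the last set-up of an optimal plan for each horizon $t\le T$. Richter [11] called this record a generalized solution and determined its stability region, the cone of cost inputs for which it remains valid. He noted that finitely many such cones cover all cost inputs, and he obtained further optimal solutions by inspecting neighbouring cones. This paper asks how many cones there are. Their number will be denoted by $N$.

For the optimal solution of the single horizon $T$ there are at most $T$ regions. Van Hoesel and Wagelmans [12,13] showed how to compute them, and Ganas and Papachristos [6] described such regions for constant demand with backlogging. A generalized solution, however, is a whole shortest path tree. The theory of parametric shortest paths [8,15] gives $N=O(T^2)$. I know of no smaller published bound for any of the demand classes below, and of no superlinear lower bound.

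The results are as follows. All demands are positive.

| Demand | Number of regions |
|---|---|
| arbitrary (Theorem 1) | maximum $1+T(T-1)/2$ |
| ratios at most a fixed $\rho>1$ (Theorem 2) | maximum of order $T^{3/2}$ |
| constant (Theorem 3) | order $T^{4/3}/(\log T)^{11/6-2^{5/6}}$ |
| i.i.d., bounded density on $[\alpha,\beta]$, $\alpha>0$ (Theorem 4) | mean of order between $T^{5/4}/(\log T)^{3/2}$ and $T^{5/4}$ |

The first two results are short. The main result is the third. For constant demand every optimal plan can be written down at once, but different horizons can have the same critical cost ratio, and these coincidences depend on the factorization of integers. The proof uses two ideas from the multiplication table problem of Erdős [3] and Ford [5]: classifying integers by their number of prime factors, and a second moment estimate. A consequence of the last two results is that, over long horizons, such random demand has on average fewer regions than constant demand.

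The notation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$. In asymptotic statements $T$ is large.

## 2. Generalized solutions and breakpoints

Let $d_1,\dots,d_T>0$ be the demands, $c$ the set-up cost and $h$ the unit holding cost. Only $\lambda=c/h$ matters, so let $h=1$. A *plan* for the horizon $t$ is a sequence of integers $0=u_0<\dots<u_n=t$. Its $i$th lot covers the periods $u_{i-1}+1,\dots,u_i$ and has *length* $u_i-u_{i-1}$. With

$$d(k,t)=\sum_{s=k+1}^t d_s,\qquad w(k,t)=\sum_{s=k+1}^t(s-k-1)d_s,$$

the plan costs $n\lambda+\sum_i w(u_{i-1},u_i)$. The minimal costs satisfy

$$f_0=0,\qquad f_t(\lambda)=\min_{0\le k<t}\{f_k(\lambda)+\lambda+w(k,t)\}.\tag{1}$$

A *generalized solution* $K=(k(1),\dots,k(T))$ is valid for $\lambda$ if every $k(t)$ attains the minimum in (1). Its *stability region* is the set of these $\lambda$, or the corresponding cone of pairs $(c,h)$. Let $N$ be the number of distinct stability regions with nonempty interior.

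Let $F(t,n)$ be the least holding cost of a plan for $t$ with $n$ lots. A plan attaining it is a *best $n$-plan*. Put

$$\lambda(t,n)=F(t,n)-F(t,n+1),\qquad B=\{\lambda(t,n):1\le n<t\le T\}.$$

The demand is *generic* if $d_1,\dots,d_T$ are linearly independent over the rationals. Different plans for the same horizon then have different holding costs.

The convexity in the first lemma is known [1,13]. Its proof is included because strictness is needed.

**Lemma 1.** *The numbers $\lambda(t,n)$ are positive and nonincreasing in $n$, and they are strictly decreasing for generic demand. At $\lambda=\lambda(t,n)$ the best $n$-plans and the best $(n+1)$-plans are optimal. Moreover, $N=1+|B|$.*

**Proof.** Splitting a lot lowers the holding cost, which gives positivity. For $j\le k\le s\le t$,

$$w(j,t)+w(k,s)-w(j,s)-w(k,t)=(k-j)d(s,t)\ge0.\tag{2}$$

Let $u$ be a best $n$-plan and $v$ a best $(n+2)$-plan. For the least $i\ge0$ with $v_{i+2}\le u_{i+1}$ one has $u_i<v_{i+1}$. The sequences

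$$(u_0,\dots,u_i,v_{i+2},\dots,v_{n+2}),\qquad (v_0,\dots,v_{i+1},u_{i+1},\dots,u_n)$$

are two different plans with $n+1$ lots. By (2), their holding costs add up to at most $F(t,n)+F(t,n+2)$. Thus $F(t,\cdot)$ is convex, and strictly so for generic demand. Since $f_t(\lambda)=\min_n\{n\lambda+F(t,n)\}$, the assertion on optimality follows, and the breakpoints of $f_t$ are exactly the $\lambda(t,n)$.

A generalized solution supplies a plan for every $t$, and it is valid exactly when all these plans are optimal. A plan that is optimal at one point of a component of $(0,\infty)\setminus B$ is optimal on its closure. No plan for $t$ is optimal on both sides of a breakpoint of $f_t$. Hence the regions counted by $N$ are the closures of these components. $\square$

In Richter's example $d=(3,2,1)$ one finds $\lambda(3,2)=1$, $\lambda(2,1)=2$ and $\lambda(3,1)=3$, so $N=4$.

Let $k_t(\lambda)$ be the smallest minimizer in (1).

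**Lemma 2.** (i) *If $k_t$ takes $R_t$ values on $(0,z)$, then $|B\cap(0,z)|\le\sum_t(R_t-1)$.*

(ii) *For generic demand, let $\ell(t,n)$ be the length of the last lot of the best $n$-plan for $t$. Then $|B|$ is at least the number of pairs $(t,n)$ with $\ell(t,n)\ne\ell(t,n+1)$.*

**Proof.** (i) In a valid generalized solution the number of set-ups is nondecreasing in the horizon [11, Lemma 1]. Outside $B$ these numbers are the slopes of the $f_t$. Hence $f_l-f_k$ is nondecreasing for $k<l$, and $k_t$ is nonincreasing. At each point of $B$ at least one $k_t$ changes.

(ii) The number $\lambda(t,n)$ is an integer combination of $d_1,\dots,d_t$ in which $d_t$ has coefficient $\ell(t,n)-\ell(t,n+1)$. If this is nonzero, $\lambda(t,n)$ is not a breakpoint for any shorter horizon. For equal horizons apply Lemma 1. $\square$

## 3. Arbitrary and bounded demand

**Theorem 1.** *For all positive demands $N\le1+T(T-1)/2$. Equality holds for $d_t=3^{-t}$.*

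**Proof.** The bound follows from Lemma 1. For $d_t=3^{-t}$, the plan with set-ups in periods $1,\dots,n$ has holding cost $\sum_{s=n+1}^t(s-n)d_s<\frac34d_n$. Every other plan with $n$ lots omits one of these set-ups and has holding cost at least $d_n$. Therefore $\lambda(t,n)=d(n,t)$. These numbers are distinct, as their ternary expansions show. $\square$

This construction uses demands of very different sizes. The next lemma shows what changes when the demands are comparable.

**Lemma 3.** *Let $0<\alpha\le d_s\le\beta$ for all $s$. If a plan for $t$ with $n$ lots is optimal at $\lambda$, then its lots have length at most $1+2\sqrt{\lambda/\alpha}$, and $n-1\le t\sqrt{\beta/\lambda}$. Consequently*

$$|B\cap[z,\infty)|\le T^2\sqrt{\beta/z}.\tag{3}$$

**Proof.** Halving a lot of length $\ell$ saves at least $\alpha(\ell^2-1)/4$ in holding cost, and this cannot exceed $\lambda$. Merging consecutive lots of lengths $\ell,\ell'$ adds at most $\beta\ell\ell'$, so $\ell+\ell'\ge2\sqrt{\lambda/\beta}$. Summing over the $n-1$ consecutive pairs gives the second bound. By Lemma 1, $\lambda(t,n)\ge z$ now implies $n\le t\sqrt{\beta/z}$, which gives (3). $\square$

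**Theorem 2.** *If $\max d_t\le\rho\min d_t$, then $N\le1+3\rho^{1/4}T^{3/2}$. For every $\rho>1$ there are such demands with $N\ge(\sqrt2/3)T^{3/2}-O(T)$.*

**Proof.** Let $\alpha=\min d_t$ and $\beta=\max d_t$. Lemmas 2(i) and 3 give $|B|\le2T\sqrt{z/\alpha}+T^2\sqrt{\beta/z}$. Take $z=T\sqrt{\alpha\beta}$.

For unit demand the holding cost is the sum of $\ell(\ell-1)/2$ over the lot lengths $\ell$. The best $n$-plans are therefore those whose lengths are $\lfloor t/n\rfloor$ or $\lceil t/n\rceil$. For a generic demand sufficiently close to unit demand, the best $n$-plan still has this form. Then $\ell(t,n)\ne\ell(t,n+1)$ whenever $t/n-t/(n+1)\ge2$. This holds for at least $\sqrt{t/2}-2$ values of $n$. Sum over $t$ and apply Lemma 2(ii). $\square$

**Corollary.** *If all demands belong to $\{1,\dots,\beta\}$, then $N\le1+2\beta^{1/3}T^{4/3}$.*

**Proof.** The elements of $B$ are positive integers. Apply (3) with $z=\beta^{1/3}T^{4/3}$. $\square$

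## 4. Constant demand

Scaling the demand does not change $N$, so let $d_t=1$. The breakpoints are first put into a multiplicative form.

**Lemma 4.** *For $1\le n<t$ write $t=nq+r=(n+1)q_1+r_1$, with $0\le r<n$ and $0\le r_1\le n$. Put*

$$m=q-q_1,\quad M=q+q_1+1,\quad Y=m+4n+2-4(r+r_1),\quad e=r_1-r.$$

*Then $|e|\le n$, $|Y-m|\le6n$, and*

$$8\lambda(t,n)+1=M^2-mY,\qquad M=(2n+1)m+1-2e.\tag{4}$$

**Proof.** The best plans described above give $F(t,n)=qt-nq(q+1)/2$. Hence $\lambda(t,n)=mt-nmM/2+q_1(q_1+1)/2$. Substituting $2q_1+1=M-m$ and $2t=n(M-1)+q_1+r+r_1$ gives the first identity. The second follows from $e=nm-q_1$. The bounds follow from the ranges of $r$ and $r_1$. $\square$

For example, $t=6$ and $n=1$ give $(m,Y,M)=(3,9,10)$ and $\lambda(6,1)=9$. For $T=6$ the fifteen pairs $(t,n)$ produce only the six values $1,2,3,4,6,9$, so $N=7$.

In this section $p$ denotes a prime, $\Omega(s)$ is the number of prime factors of $s$ counted with multiplicity, and

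$$\Lambda=\log\log T,\qquad Z=(\log T)^{10},\qquad\kappa=2^{5/6},\qquad\eta=11/6-\kappa.$$

The following facts will be used. For (a)–(c) see [9]; (d) follows from [5, Corollary 2].

(a) Mertens' estimates are $\sum_{p\le x}1/p=\log\log x+O(1)$ and $\sum_{p\le x}(\log p)/p=\log x+O(1)$. They imply $\sum_{s\le T}z^{\Omega(s)}/s\ll(\log T)^z$ for fixed $0<z<2$. They also bound the sum of $1/s$ over squarefree $s\le T$ with $\Omega(s)=j$ by $(\Lambda+O(1))^j/j!$.

(b) An interval of length $y\ge2$ contains $O(y/\log y)$ primes (Brun–Titchmarsh).

(c) For large $x$ and $x/\log x\le y\le x$, the interval $(x,x+y]$ contains $\gg y/\log x$ primes in each odd class modulo 4.

(d) For $3\le y\le\sqrt x$, the number of positive integers up to $x$ with a divisor in $(y,2y]$ is $O(x/(\log y)^{\delta})$, where $\delta=0.086\ldots>\eta$.

Call a positive integer $s$ *regular* if $\Omega(s)\le\Lambda^2$ and $p^2\nmid s$ for all $p>Z$. Divisors of regular integers are regular. For $x\le T$ there are $O(x/Z)$ irregular integers up to $x$: use $\sum_{p>Z}p^{-2}\ll1/Z$ for the second condition, and (a) with $z=3/2$ for the first.

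**Lemma 5.** *Let $I_1,\dots,I_j\subset[1,T]$, $j\le4$, be intervals. Suppose that the elements of $I_i$ are $\asymp x_i$, where $x_i\ge\exp(\Lambda^4)$, and that $I_i$ has length $|I_i|\ge x_i/(\log T)^2$. Let $S\subset I_1\times\dots\times I_j$ consist of tuples of regular integers. Let $S'$ be the set of tuples obtained from members of $S$ by removing one prime factor from each coordinate. Then*

$$|S|\ll\prod_i\frac{|I_i|}{\log x_i}\sum_{s\in S'}\frac1{s_1\cdots s_j}.$$

**Proof.** For regular $v\in I_i$, the primes up to $Z$ contribute $O(\Lambda^3)$ to $\log v$. Thus $\log x_i\ll\sum_{p\mid v,\ p>Z}\log p$. Multiply these inequalities over the coordinates, sum over $S$, and write $v_i=s_ip_i$. For fixed $s_i$ the prime $p_i$ lies in $I_i/s_i$. Since $x_i/s_i\gg Z$, this interval has length $\gg(x_i/s_i)^{4/5}$. By (b), the sum of $\log p_i$ over it is $O(|I_i|/s_i)$. $\square$

**Theorem 3.** *For constant positive demand,*

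$$N\asymp\frac{T^{4/3}}{(\log T)^{\eta}},\qquad\eta=\frac{11}6-2^{5/6}.$$

**Proof of the upper bound.** Note that $|m-t/(n(n+1))|<1$. If $m\le1$, then $M\ll\sqrt T$ and $\lambda(t,n)\ll T$, so these pairs give $O(T)$ values.

If $m\ge2$, then $t\asymp mn^2$. Divide these pairs into classes $U<m\le2U$, $V\le n<2V$, where $U,V$ are powers of 2. A class is determined by

$$\tau=UV^2\ll T,\qquad W=U/V.$$

In a class, $M\ll UV$ and $\lambda(t,n)\ll(UV)^2=\tau^{4/3}W^{2/3}$. The number of pairs $(t,n)$ in it is $\ll UV^3=\tau^{4/3}W^{-1/3}$. Thus it gives $O(\tau^{4/3}\min(W^{2/3},W^{-1/3}))$ values. The classes with $\tau\le T/\log T$ or $W\notin[1/\log T,\log T]$ together give $O(T^{4/3}(\log T)^{-1/3})$ values. In the other classes $U$ and $V$ are $T^{1/3+o(1)}$.

If $W<32$, then $|mY|\ll UV$, and by (d) the product $mY$ takes $O(UV/(\log T)^\delta)$ values. Multiplying by the number of values of $M$ and summing over the classes gives $O(T^{4/3}/(\log T)^\delta)$.

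It remains to treat $32\le W\le\log T$. Here $Y\asymp U$, and the breakpoint is determined by $M$ and $R=mY\asymp U^2$. Irregular $R$ give $O(U^3V/Z)=O(\tau^{4/3}W^{5/3}/Z)$ values, which is negligible. Regular $R$ are of two kinds.

*First kind: $2^{\Omega(R)}>W^2\log T$.* By Lemma 5 the number of pairs $(M,R)$ is

$$\ll\frac{\tau^{4/3}W^{5/3}}{\log T}\sum_{\substack{s\le T\\2^{\Omega(s)+1}>W^2\log T}}\frac1s.$$

For fixed $\tau$, sum the geometric series in $W$ first. By (a) the result is

$$\ll\frac{\tau^{4/3}}{(\log T)^{11/6}}\sum_{s\le T}\frac{\kappa^{\Omega(s)}}s\ll\frac{\tau^{4/3}}{(\log T)^\eta}.$$

*Second kind: $2^{\Omega(R)}\le W^2\log T$.* The pairs $(m,Y)$ lie in $O(W)$ squares of side $V$. By (4), each pair allows $O(V^2)$ values of $M$. By Lemma 5 the number of triples $(m,Y,M)$ is

$$\ll\frac{\tau^{4/3}W^{-1/3}}{(\log T)^2}\sum_{\substack{s,s'\le T\\2^{\Omega(ss')}\le W^2\log T}}\frac1{ss'}.$$

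Summing over $W$ first and using $2^{-1/6}=\kappa/2$ gives

$$\ll\frac{\tau^{4/3}}{(\log T)^{11/6}}\Big(\sum_{s\le T}\frac{(\kappa/2)^{\Omega(s)}}s\Big)^2\ll\frac{\tau^{4/3}}{(\log T)^\eta}.$$

Summation over $\tau$ completes the upper bound.

**Proof of the lower bound.** Fix an integer $\nu$ with $|\nu-\kappa\Lambda|\le\sqrt\Lambda$. All estimates will be uniform in $\nu$. Define positive real numbers $W,U,V,P$ by

$$W^2=\frac{2^\nu}{\log T},\qquad U=WV,\qquad15UV^2=T,\qquad P=\frac{(2\Lambda)^\nu}{\nu!\,(\log T)^2}.$$

Then $U$ and $V$ are $T^{1/3+o(1)}$, and Stirling's formula gives

$$W=(\log T)^{0.117\ldots+o(1)},\qquad P=(\log T)^{-0.012\ldots+o(1)}.\tag{5}$$

It will be shown that there are $\gg UV^3P$ breakpoints of size $\asymp(UV)^2$.

*Step 1. Integers with well spread prime factors.* For a constant $i_0$, let $\mathcal G$ be the set of odd squarefree $g\le T^{1/10}$ with $\Omega(g)=\nu-2$ such that

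$$\#\{p\mid g:\log\log p>\Lambda-i\}\ge\tfrac32i\quad\text{for all integers }i\in[i_0,\Lambda].\tag{6}$$

Draw $\nu-2$ primes independently from $(100,T^{1/1000}]$, with probabilities proportional to $1/p$. The normalizing sum is $\Lambda-O(1)$. A repetition has probability at most $1/25$. By (a) and Markov's inequality, the product exceeds $T^{1/10}$ with probability at most $1/50$.

If $i_0$ is large, the number of draws with $\log\log p>\Lambda-i$ is binomial with mean at least $1.7i$, because $\kappa>1.78$. By Chernoff's bound, it is below $3i/2$ with probability exponentially small in $i$. So $i_0$ can be fixed such that the product belongs to $\mathcal G$ with probability at least $1/2$. Hence

$$\sum_{g\in\mathcal G}\frac1g\ge\frac{(\Lambda-O(1))^{\nu-2}}{2(\nu-2)!}\gg\frac{\Lambda^\nu}{\nu!}.\tag{7}$$

*Step 2. A family of breakpoints.* Consider the pairs $m=sp$, $Y=s'p'$, where $ss'\in\mathcal G$, the primes $p,p'$ are different, and

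$$U\le m\le2U,\qquad0<Y-m\le V,\qquad Y\equiv m+2\pmod4.$$

Both primes exceed $T^{1/5}$. Thus the representation is unique, and $mY$ is squarefree with $\nu$ prime factors. By (c), each $(s,s')$ gives $\gg UV/(ss'\log^2T)$ pairs. Each $g\in\mathcal G$ has $2^{\nu-2}$ factorizations $ss'$, so by (7) there are $\gg UVP$ pairs.

For each pair choose an integer $n\in[V,2V]$, put $\sigma=n-(Y-m-2)/4$, and choose an integer $e\equiv\sigma\pmod2$ with $|e|\le V/2$. Set

$$r=\frac{\sigma-e}2,\qquad r_1=\frac{\sigma+e}2,\qquad q_1=nm-e,\qquad q=q_1+m.$$

Then $0\le r,r_1<n$, and $t=nq+r=(n+1)q_1+r_1$ satisfies $n<t\le15UV^2=T$. By Lemma 4, the triple $(m,Y,M)$ with $M=(2n+1)m+1-2e$ gives a breakpoint of size $\asymp(UV)^2$. Different choices of $(n,e)$ give different $M$. The set $\mathcal A$ of these triples therefore satisfies

$$|\mathcal A|\gg UV^3P.\tag{8}$$

A *collision* is a pair of distinct triples in $\mathcal A$ with $M^2-mY=M'^2-m'Y'$. The next two steps show that there are $O(UV^3P)$ collisions.

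*Step 3. Collisions with $M=M'$.* Here $mY=m'Y'$ and $m\ne m'$. With $a=\gcd(m,m')$ one can write

$$m=ab,\quad m'=ab',\quad Y=a'b',\quad Y'=a'b,$$

where $b\ne b'$ are coprime. Also $a\ne a'$, since otherwise $m<Y=m'<Y'=m$. From $m^2\le m'Y'\le(m'+V)^2$ and the symmetric inequality one gets $|m-m'|\le V$, and then $|m-Y'|\le2V$. Thus $a|b-b'|\le V$ and $b|a-a'|\le2V$. It follows that

$$a,b,b'\ll V,\qquad0<|b-b'|\le b/W,\qquad0<|a-a'|\le2a/W.\tag{9}$$

Fix $(a,a',b,b')$. The equality $M=M'$ forces $(2n+1)b-(2n'+1)b'=O(V/a)$. Each value of this expression determines $2n+1$ modulo $b'$. So there are $O(V^2/(ab'))=O(V/W)$ pairs $(n,n')$, and $O(V^2/W)$ values of $M$. It therefore suffices to prove that the number of quadruples is

$$O(V^2PW^2).\tag{10}$$

Let $x\ll\sqrt U$ be the power of 2 with $x\le\min(a,b)<2x$. The argument is symmetric in $(a,a')$ and $(b,b')$, so assume $b,b'\asymp x$ and $a,a'\asymp U/x$. By (9), the pairs $(b,b')$ lie in $O(W)$ squares of side $x/W$, and the pairs $(a,a')$ lie in $O(W)$ squares of side $U/(xW)$.

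Suppose first that $\log x\le W^2$. There are $O(x^2/W)$ pairs $(b,b')$, and each fixes $\Omega(aa')\le\nu$. Since $\nu\le2\Lambda$, Lemma 5 and (a) bound the number of pairs $(a,a')$ by

$$\ll\frac{U^2}{x^2W\log^2T}\max_{j\le\nu}\frac{(2\Lambda+O(1))^j}{j!}\ll\frac{U^2P}{x^2W}.$$

This gives $O(V^2P)$ quadruples for each of $O(W^2)$ values of $x$, in agreement with (10).

Now let $\log x>W^2$, and let $C$ be a constant with $b,b'\le Cx$. Apply Lemma 5 to all four coordinates. After one prime has been removed from each, their product $s$ is squarefree with $\nu-4$ prime factors. By (6), at least $\frac32(\Lambda-\log\log x)-O(1)$ of these exceed $Cx$, and such primes can occur in only two of the coordinates. Hence each $s$ arises from $O(4^\nu(\log x/\log T)^\theta)$ tuples, where $\theta=\frac32\log2>1$. By (a), the number of quadruples is

$$\ll\frac{V^2}{\log^2x\,\log^2T}\cdot\frac{(4\Lambda)^\nu}{\nu!}\Big(\frac{\log x}{\log T}\Big)^\theta.$$

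Since $\theta>1$, the sum over the powers of two $x\le T$ is $O(V^2P\,2^\nu/\log T)=O(V^2PW^2)$. This proves (10).

*Step 4. Collisions with $j=M'-M\ne0$.* The conditions on prime factors can now be dropped. The collision equation is

$$m'Y'-mY-2jM=j^2.\tag{11}$$

Since $M,M'\asymp UV$ and $mY,m'Y'\ll U^2$, one has $2|j|\le CW$ for a constant $C\ge1$. Hence

$$(2n+1)m-(2n'+1)m'=O(V).\tag{12}$$

Equation (11) also gives $2j(2n+1)m=m'^2-m^2+O(UV)$. Thus $(m,m',n)$ leaves $O(1)$ choices for $j$, and it confines $(Y,Y',M)$ to a cube of side $O(V)$.

Call $(m,m')$ *exceptional* if $|mx-m'x'|\le CW^2$ for some integers $x,x'$, not both zero, with $|x|,|x'|\le W$. Both are then nonzero, so there are $O(UW^4)$ exceptional pairs. For each of them, (12) allows $O(V)$ choices of $(n,n',j)$. Given also $Y$, equation (11) allows $O(1)$ values of $Y'$, and these determine $M$. Exceptional pairs therefore give $O(UV^2W^4)$ collisions.

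Let $(m,m')$ be nonexceptional, let $i$ be an integer with $1\le|i|\le CW$, and put $g=\gcd(m,m',i)$. The integer solutions $(x,x',z)$ of $mx-m'x'+iz=0$ form a planar lattice. Its determinant is at least $U/g$, and it has no nonzero vector of length at most $W$. Any translate of it thus has

$$O(gV^2/U+V/W+1)=O(gV/W)$$

points in a cube of side $O(V)$. With $i=1$, this shows that (12) has $O(V/W)$ solutions $(n,n')$. With $i=2j$, it bounds the number of solutions $(Y,Y',M)$ of (11). The nonexceptional pairs consequently give

$$\ll\frac{V^2}{W^2}\sum_{g\le CW}g\Big(\frac Ug\Big)^2\ll UV^3\,\frac{\log W}W$$

collisions. By (5), both contributions are $O(UV^3P)$.

*Step 5. Summation over $\nu$.* By (8) and the Cauchy–Schwarz inequality, the number of distinct breakpoints given by $\mathcal A$ is at least

$$\frac{|\mathcal A|^2}{|\mathcal A|+O(UV^3P)}\gg UV^3P\asymp\frac{T^{4/3}}{(\log T)^{11/6}}\cdot\frac{(\kappa\Lambda)^\nu}{\nu!}.$$

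Their size is $\asymp(UV)^2\asymp T^{4/3}(2^\nu/\log T)^{1/3}$, so each breakpoint is counted for $O(1)$ values of $\nu$. By Stirling's formula, the sum of $(\kappa\Lambda)^\nu/\nu!$ over $|\nu-\kappa\Lambda|\le\sqrt\Lambda$ is $\gg(\log T)^\kappa$. The lower bound follows. $\square$

Theorems 2 and 3 show that an arbitrarily small generic perturbation of constant demand raises $N$ from $o(T^{4/3})$ to order $T^{3/2}$. Random fluctuations of a fixed size have the opposite effect.

## 5. Random demand

Let the $d_t$ be independent and identically distributed, with a bounded density supported in $[\alpha,\beta]$, $\alpha>0$. Constants may now depend on this distribution. By the local limit theorem for densities [4, Section XV.5], a sum of $l$ demands has density $O(l^{-1/2})$ everywhere.

The cube root in the next lemma is familiar from concave majorants [7]. The conditioning in its proof follows the isolation arguments of smoothed analysis [2].

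**Lemma 6.** *Let $J$ be a set of at most $X$ consecutive integers, and let $S$ be a fixed bounded interval. Let $G_u$ be the sum of a deterministic sequence and a random walk whose steps are distributed as $d_1$. The expected number of points that maximize $G_u-su$ over $u\in J$ for some $s\in S$ is $O(X^{1/3})$, uniformly in the deterministic sequence.*

**Proof.** Almost surely no three points $(u,G_u)$ are collinear, so it suffices to count the jumps of the maximizer as $s$ varies. The maximizer is monotone in $s$, so at most $X^{1/3}$ jumps have size at least $X^{2/3}$. It will be shown that the expected number of jumps with size in $[\Delta,2\Delta)$ is $O(\sqrt\Delta)$. Summing over the powers of two $\Delta\le X^{2/3}$ then proves the lemma.

Put $l=\lceil\Delta/2\rceil$. Each such jump crosses a block $[z,z+l]$, where $z$ is a multiple of $l$. For a fixed block with ends in $J$, define

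$$H(s)=\max_{u\le z}\{G_u-G_z-su\}-\max_{u\ge z+l}\{G_u-G_{z+l}-su\},$$

with $u$ restricted to $J$. Let $E_z$ be the set of $s\in S$ at which the two maxima are attained at points $u_-$ and $u_+$ with $u_+-u_-<2\Delta$. The function $H$ is continuous and piecewise linear, with slope $u_+-u_->0$. Hence $|H(E_z)|\le2\Delta|E_z|$, where $|\cdot|$ is Lebesgue measure.

At most one jump crosses the block, and a jump of the size considered requires $G_{z+l}-G_z\in H(E_z)$. Both $H$ and $E_z$ are independent of this increment. The probability of such a jump is therefore $O(\sqrt\Delta\,\mathbb E|E_z|)$.

Suppose that $s\in E_z\cap E_{z'}$ and $z'-z\ge4\Delta$. Then the point $u_+$ for $z$ and the point $u_-$ for $z'$ are distinct maximizers of $G_u-su$ on $[z+l,z']$. This can happen for only finitely many $s$. Thus $\sum_z|E_z|\le8|S|$, and the required bound follows. $\square$

**Theorem 4.** *For i.i.d. demands with a bounded density supported in $[\alpha,\beta]$, $\alpha>0$, one has $\mathbb EN\ll T^{5/4}$. Moreover, $N\gg T^{5/4}/(\log T)^{3/2}$ with probability $1-O(1/T)$.*

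**Proof of the upper bound.** By (3), only $O(T^{5/4})$ breakpoints are at least $T^{3/2}$. By Lemma 2(i), it suffices to show that each $k_t$ takes on average $O(T^{1/4})$ positive values for $\lambda<T^{3/2}$.

Fix $t$ and put $D_u=d(t-u,t)$. Let $k_t(\lambda)=t-v>0$, and let $y$ be the total length of the last two lots of a corresponding optimal plan. Lemma 3 gives $v\ll T^{3/4}$. The last set-up is optimally placed, so $v$ maximizes the saving $(y-u)D_u$ over $0<u<y$. Comparison with $u=\lfloor y/2\rfloor$ shows that $y-v\ge\varepsilon y$, where $\varepsilon=2\alpha/(9\beta)$.

Partition $\{1,\dots,t\}$ by the intervals $[X,(1+\varepsilon/2)X)$, where $X$ runs through the powers of $1+\varepsilon/2$. Let $J$ be the part containing $v$. For $u\in J$, the number $z=(u-v)/(y-v)$ satisfies $|z|\le1/2$. With $C=2\beta/\varepsilon^2$ it follows that

$$D_u\le\frac{D_v}{1-z}\le D_v(1+z+2z^2)\le D_v+\frac{D_v}{y-v}(u-v)+\frac CX(u-v)^2.$$

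Thus $v$ maximizes $D_u-Cu^2/X-su$ over $J$ for $s=D_v/(y-v)-2Cv/X$. This $s$ lies in a fixed bounded interval. By Lemma 6, the part $J$ contains on average $O(X^{1/3})$ such $v$. The sum over $X\ll T^{3/4}$ is $O(T^{1/4})$.

**Proof of the lower bound.** The aim is to show that, with probability $1-O(1/T)$,

$$|\ell(t,n)-t/n|\ll(t/n)^{2/3}\log^2T\quad\text{for all }1\le n<t\le T.\tag{13}$$

The method is a comparison at successive scales, as used for minimizing curves in a Brownian potential [10].

A *segment* $Q$ is a sequence of integers $0\le u_0<\dots<u_m\le T$, regarded as $m$ consecutive lots. For $u_0<s\le u_m$, let $\pi_Q(s)$ be the largest $u_i<s$. Let $Q^j$ be the segment obtained by keeping $u_m$ and all $u_i$ with $2^j\mid i$, interpolating linearly in between, and rounding down. Put $\xi_s=d_s-\mathbb Ed_1$ and $a_s=\pi_{Q^j}(s)-\pi_{Q^{j+1}}(s)$.

For given $m$ and $2^j<m$, there are at most $(T+1)^{3m/2^j}$ pairs $(Q^j,Q^{j+1})$. Hoeffding's inequality and a union bound show that, with probability $1-O(1/T)$,

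$$\Big|\sum_sa_s\xi_s\Big|\ll\Big(\frac m{2^j}\log T\sum_sa_s^2\Big)^{1/2}\tag{14}$$

for all segments and all such $j$. Assume (14), and assume that the demand is generic, as it is almost surely.

The best $n$-plan for $t$ is optimal at $\lambda(t,n)$, and $\lambda(t,n)\le\beta t^2/n^2$ by Lemmas 1 and 3. Its lots therefore have length at most some $L\ll t/n$. Let $Q$ consist of its last $m\ge2$ lots. Denote their lengths by $\ell_i$, their mean by $\bar\ell_m$, and their standard deviation by $\sigma$. All lots of every $Q^j$ have length at most $L$.

Let $\delta_i$ be the distance between the $i$th points of $Q^j$ and $Q^{j+1}$. Each of these points differs from $u_i$ by at most $1+\sum|\ell_{i'}-\bar\ell_m|$, the sum being over the surrounding block of at most $2^{j+1}$ lots. Hence $\sum_i\delta_i\ll2^jm(\sigma+1)$.

Always $|a_s|\le L$. If $s$ belongs to lot $i+1$ in both segments, then $|a_s|=\delta_i$. At most $\sum_i\delta_i$ periods belong to lots with different indices. Therefore

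$$\sum_sa_s^2\le2L^2\sum_i\delta_i\ll L^22^jm(\sigma+1).$$

By (14), the part of the holding cost due to the $\xi_s$ changes by $O(Lm\sqrt{(\sigma+1)\log T})$ from $Q^j$ to $Q^{j+1}$. After $O(\log T)$ steps the lot lengths differ by at most one. The part due to the mean demand has then fallen by at least $\frac\alpha2m(\sigma^2-\frac14)$. Since $Q$ has the least holding cost among segments with the same ends and $m$ lots,

$$\sigma^2\ll1+L\sqrt{\sigma+1}\,(\log T)^{3/2}.$$

Thus $\sigma\ll L^{2/3}\log T$. The Cauchy–Schwarz inequality gives $|\bar\ell_m-\bar\ell_{\lceil m/2\rceil}|\le\sqrt2\,\sigma$. Repeated halving leads from $\bar\ell_n=t/n$ to $\bar\ell_1=\ell(t,n)$ and proves (13).

Finally, let $T/2\le t\le T$ and $n\le\gamma T^{1/4}/(\log T)^{3/2}$, with $\gamma>0$ a small constant. Then $t/n-t/(n+1)$ exceeds the sum of the errors in (13) for $n$ and $n+1$. So $\ell(t,n)\ne\ell(t,n+1)$, and Lemma 2(ii) completes the proof. $\square$

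Theorem 4 determines the exponent $5/4$. The exact logarithmic factor for random demand, if there is one, remains open.

## References

[1] Aggarwal, A., Schieber, B., and Tokuyama, T., "Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications", *Discrete and Computational Geometry* 12 (1994) 263–280.

[2] Beier, R., and Vöcking, B., "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* 35 (2006) 855–881.

[3] Erdős, P., "An asymptotic inequality in the theory of numbers", *Vestnik Leningradskogo Universiteta* 15 (1960) 41–49 (Russian).

[4] Feller, W., *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York, 1971.

[5] Ford, K., "The distribution of integers with a divisor in a given interval", *Annals of Mathematics* 168 (2008) 367–433.

[6] Ganas, I., and Papachristos, S., "The single-product lot-sizing problem with constant parameters and backlogging: Exact results, a new solution, and all parameter stability regions", *Operations Research* 53 (2005) 170–176.

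[7] Groeneboom, P., "Vertices of the least concave majorant of Brownian motion with parabolic drift", *Electronic Journal of Probability* 16 (2011) 2334–2358.

[8] Karp, R.M., and Orlin, J.B., "Parametric shortest path algorithms with an application to cyclic staffing", *Discrete Applied Mathematics* 3 (1981) 37–45.

[9] Montgomery, H.L., and Vaughan, R.C., *Multiplicative Number Theory I: Classical Theory*, Cambridge University Press, 2007.

[10] Otto, F., Palmieri, M., and Wagner, C., "On minimizing curves in a Brownian potential", preprint, 2025.

[11] Richter, K., "Stability of the constant cost dynamic lot size model", *European Journal of Operational Research* 31 (1987) 61–65.

[12] Van Hoesel, S., and Wagelmans, A., "A note on 'Stability of the constant cost dynamic lot size model' by K. Richter", *European Journal of Operational Research* 55 (1991) 112–114.

[13] Van Hoesel, C.P.M., and Wagelmans, A.P.M., "Parametric analysis of setup cost in the economic lot-sizing model without speculative motives", *International Journal of Production Economics* 66 (2000) 13–22.

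[14] Wagner, H.M., and Whitin, T.M., "Dynamic version of the economic lot size model", *Management Science* 5 (1958) 89–96.

[15] Young, N.E., Tarjan, R.E., and Orlin, J.B., "Faster parametric shortest path and minimum-balance algorithms", *Networks* 21 (1991) 205–221.
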